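# Certification Without Packing: A Short Proof of the Cost of Statement Support under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) report that certifies many statements cannot resolve the support of each one precisely. Takahashi and Hiraoka showed that, with \(m\) statements, \(n\) records and budget \(\varepsilon=o(m)\), the worst-case resolution is \(\Omega(m/(n\varepsilon))\). Their proof uses an error-correcting code. We replace the coding argument by one line consisting of Jensen's inequality, group privacy and the binomial theorem. The proof needs no code, tail bound or information inequality. It also extends the range of the error probability from \(\beta<1/8\) to \(\beta<1/2\) and improves the finite-sample bound.

## 1 Introduction

Reports drawn from sensitive data are more useful when readers know that enough records support each claim. The PrivCert framework of Takahashi and Hiraoka [10] formalizes this requirement under differential privacy [6]. A certifier should rarely emit a statement whose support is below a threshold \(\theta\). A *fine-grained* certifier should also rarely withhold one whose support is at least \(\theta+w\).

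Privacy limits how small \(w\) can be. Theorem 5 of [10] gives \(w=\Omega(m/(n\varepsilon))\), which shows that the Laplace certifier of that paper scales optimally for fixed error probability. The paper does not designate a main theorem. We take it to be this one, its final theorem and the one with the most substantial proof. We also cover its other sharp limit, the single-statement frontier.

The usual proofs of such a bound first turn a small *expected* number of mistakes into an event on which few mistakes occur. They then need a code or a concentration inequality to show that the event is unlikely on a reference dataset. Both steps can be dropped. Pure DP compares expectations directly, and an exponential weight on the number of mistakes can be summed exactly.

**Contributions.**

1. We prove Theorem 5 of [10] at full strength with a single chain of inequalities, obtaining weaker hypotheses and a larger constant (Section 4.1).
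2. We check that the constant in our inequality cannot be increased (Section 4.2).
3. For completeness, we give a condensed form of the known proof of the single-statement frontier (Section 4.3).

The proof of the first item is entirely contained in Appendix A.1 and does not depend on the other two.

## 2 Related Work

**Packing bounds.** The linear cost of many counting queries under pure DP goes back to Hardt and Talwar [7]. The proof in [10] follows their packing method, using a Gilbert code. Our hard datasets are those of [10]. What changes is their analysis.

**Proofs without codes.** The closest earlier argument, and the simplest we know, is that of Steinke and Ullman [9, Appendix A] for one-way marginals. It repeats a uniformly random record, derives two conflicting tail bounds from the Markov and Hoeffding inequalities, and compares them by group privacy. It adapts to certification through the datasets of [10]. We keep its idea of averaging over all record patterns and remove both tail bounds. Bun and Steinke [2, Section 6] give a related argument through mutual information.

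**Exponential weights.** Our weight is classical. It is the law of the binary symmetric channel, and our constant is Shannon's rate–distortion function for a fair bit [3, Chapter 10]. The same constant can be obtained by combining the rate–distortion converse with a privacy bound on mutual information. Our proof uses neither result. Exponential weights on a loss also occur in privacy–distortion theory [11] and in generalized Fano inequalities [8]. Our contribution is the shortcut of applying group privacy to the weight itself.

**Optimal binary mechanisms.** Recurrences of the kind that defines the single-statement frontier were derived by Desfontaines et al. [4] and by D'Oliveira, Médard and Sadeghi [5].

## 3 Private Certification of Statement Support

We use the model of [10] and write \(\varepsilon>0\) for the total privacy budget. Logarithms are natural.

**Statements and support.** A dataset \(R=(r_1,\dots,r_n)\) consists of \(n\) records, with repetitions allowed. Each statement \(j\in[m]=\{1,\dots,m\}\) has a fixed predicate \(\sigma_j(r)\in\{0,1\}\) and support
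\[
f_j(R)=\frac1n\sum_{i=1}^n\sigma_j(r_i).
\]
The record universe is *rich* if, for every \(V\subseteq[m]\), some record \(r_V\) supports exactly the statements in \(V\).

**Fine-grained certification.** Let \(O\subseteq[m]\) be the set of statements emitted by a mechanism. Fix \(\theta\in(0,1)\) and \(w\ge0\). The mechanism is *\((w,\beta)\)-fine-grained* if, for all \(R\) and \(j\),
\[
f_j(R)<\theta\ \Longrightarrow\ \Pr\nolimits_R[j\in O]\le\beta,
\qquad
f_j(R)\ge\theta+w\ \Longrightarrow\ \Pr\nolimits_R[j\notin O]\le\beta.
\]
The first condition alone is called *\(\beta\)-honesty*. Decisions on different statements may be arbitrarily dependent.

**Group privacy.** A mechanism is \(\varepsilon\)-DP if replacing one record multiplies the probability of any output event by at most \(e^\varepsilon\). If \(R\) and \(R'\) differ in at most \(d\) records, successive replacements give \(\Pr_R[O=S]\le e^{d\varepsilon}\Pr_{R'}[O=S]\) for every \(S\subseteq[m]\). Multiplying by any \(\psi(S)\ge0\) and summing over \(S\) gives
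\[
\mathbb E_R\,\psi(O)\le e^{d\varepsilon}\,\mathbb E_{R'}\,\psi(O).
\tag{1}
\]

## 4 Privacy Limits on Statement Certification

We state the multi-statement bound first, then discuss its constant and the single-statement case. Appendix A contains the proofs.

### 4.1 The Cost of Certifying Many Statements

Define
\[
c_\beta:=\log\bigl(2\,\beta^\beta(1-\beta)^{1-\beta}\bigr).
\]
We have \(c_{1/2}=0\), and the derivative \(\log\frac{\beta}{1-\beta}\) is negative on \((0,1/2)\). Hence \(c_\beta\) is positive and decreasing on that interval.

**Theorem 1 (Cost of fine-grained certification).** *Suppose that the universe is rich, \(\theta+w\le1\) and \(0<\beta<1/2\). Put \(d:=\lceil n(\theta+w)\rceil-\lceil n\theta\rceil+1\). Every \(\varepsilon\)-DP, \((w,\beta)\)-fine-grained mechanism satisfies*
\[
d\,\varepsilon\ge c_\beta m,
\qquad\text{and hence}\qquad
nw\ge\frac{c_\beta m}{\varepsilon}-2.
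\]
*In particular, \(w\ge c_\beta m/(2n\varepsilon)\) whenever \(\varepsilon\le c_\beta m/4\). Thus \(w=\Omega(m/(n\varepsilon))\) for fixed \(\beta\) and \(\varepsilon=o(m)\).*

This contains Theorem 5 of [10], which assumes \(\beta<1/8\) and \(\lceil n\theta\rceil+\lceil nw\rceil\le n\). The latter condition implies \(\theta+w\le1\).

It also contains the finite-sample bound in Appendix B of [10], which in our notation is
\[
nw\ge\frac{c_{1/4}\,m+\log(1-8\beta)}{\varepsilon}-2.
\]
Indeed, \(c_\beta>c_{1/4}\) and \(\log(1-8\beta)<0\) when \(0<\beta<1/8\). At \(\beta=0.05\), the coefficient of \(m/\varepsilon\) rises from about \(0.131\) to about \(0.495\).

**Idea of the proof.** There are \(2^m\) nearby datasets, one for each possible correct report \(V\). Flip each of the certifier's decisions independently with probability \(\beta\). By convexity, the result is *exactly* \(V\) with probability at least \(e^{c_\beta m}2^{-m}\). Privacy allows an average success probability of at most \(e^{d\varepsilon}2^{-m}\).

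**Comparison.** Each approach in Table 1 needs a family of hard datasets and group privacy. The table lists the remaining ingredients.

| Approach | Further ingredients |
|---|---|
| Packing [10] | Gilbert code, entropy estimate for Hamming balls, Markov's inequality, disjoint decoding events |
| Conflicting tails [9] | A threshold event, Markov's inequality, Hoeffding's inequality |
| Mutual information [2, 3] | A privacy bound on mutual information, the rate–distortion converse |
| This paper | Jensen's inequality, the binomial theorem |

*Table 1: Ingredients of the lower-bound proofs.*

The standard proof of Hoeffding's inequality itself factors an exponential moment, estimates the factors, applies Markov's inequality and optimizes a parameter. Of those four steps we retain only the first, in the form of the binomial theorem.

### 4.2 Sharpness of the Constant

**Proposition 2 (Certification at zero width).** *Fix \(0<\beta<1/2\). For any \(m\ge1/\beta\) statements, there is a \((0,\beta)\)-fine-grained mechanism that is \(\varepsilon\)-DP with \(\varepsilon=c_\beta m+O(\log m)\).*

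Since \(w=0\) gives \(d=1\), no larger constant can replace \(c_\beta\) in the inequality \(d\varepsilon\ge c_\beta m\). The proposition also shows that a positive lower bound on \(w\) requires some restriction on the budget.

### 4.3 The Single-Statement Frontier

For \(m=1\), define
\[
D(R):=\max\{nf_1(R)-\lceil n\theta\rceil+1,\,0\},
\qquad
g(p):=\min\{e^\varepsilon p,\ 1-e^{-\varepsilon}(1-p)\},
\]
and let \(\pi_0:=\beta\) and \(\pi_{k+1}:=g(\pi_k)\).

**Theorem 3 (Emission frontier; Theorem 2 of [10]).** *Suppose that \(0<\beta<1/2\) and that \(\sigma_1\) takes both values. On each dataset \(R\), an \(\varepsilon\)-DP, \(\beta\)-honest mechanism emits with probability at most \(\pi_{D(R)}\). One such mechanism, depending only on the support count, attains equality on every \(R\).*

The existing proof is already a short induction. Our version merges its privacy checks into one inequality, and we claim no new idea for it.

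## 5 Discussion and Limitations

**What the proof uses.** Accuracy enters only through the bound \(\beta m\) on the expected number of wrong decisions. Theorem 1 therefore also holds for mechanisms that meet the error target only on average over statements.

**What it does not cover.** As in [10], the bound concerns pure DP and a rich universe. Proposition 2 establishes sharpness at \(d=1\). We do not determine the best constant for larger \(d\).

## 6 Conclusion

The linear cost of fine-grained certification follows from applying group privacy to one convex weight whose total is known exactly. This removes the code and the tail estimates from earlier arguments and gives a stronger bound, valid for every error probability below one half.

## References

[1] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor and R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.

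[2] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. arXiv:1605.02065, 2016.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[4] D. Desfontaines, J. Voss, B. Gipson and C. Mandayam. Differentially private partition selection. *Proceedings on Privacy Enhancing Technologies*, 2022(1):339–352.

[5] R. G. L. D'Oliveira, M. Médard and P. Sadeghi. Differential privacy for binary functions via randomized graph colorings. arXiv:2102.05172, 2021.

[6] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[7] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[8] A. Majumdar. Fundamental tradeoffs in learning with prior information. arXiv:2304.13479, 2023.

[9] T. Steinke and J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.

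[10] T. Takahashi and T. Hiraoka. PrivCert: Certifying statement support under differential privacy. arXiv:2609.38934, 2026.

[11] W. Wang, L. Ying and J. Zhang. On the relation between identifiability, differential privacy and mutual-information privacy. arXiv:1402.3757, 2014.

## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 1

**Hard datasets.** Let \(t:=\lceil n\theta\rceil-1\), so that \(0\le t<n\theta\) and \(n(\theta+w)\le t+d\le n\). For \(V\subseteq[m]\), let \(R_V\) consist of \(t\) copies of \(r_{[m]}\), then \(d\) copies of \(r_V\), then \(n-t-d\) copies of \(r_\varnothing\). It differs from \(R_\varnothing\) in at most \(d\) records. Write \(\mathbb E_V\) for expectation on input \(R_V\).

On \(R_V\), statements in \(V\) have support \((t+d)/n\ge\theta+w\), and the others have support \(t/n<\theta\). Each \(j\) therefore lies in the symmetric difference \(O\triangle V\) with probability at most \(\beta\), so
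\[
\mathbb E_V|O\triangle V|\le\beta m.
\tag{2}
\]

**Summing the weight.** The function \(\phi(x):=\beta^x(1-\beta)^{m-x}\) is convex, and it is decreasing because \(\beta<1/2\). Hence
\[
e^{c_\beta m}=2^m\phi(\beta m)
\ \le\ \sum_{V}\mathbb E_V\,\phi(|O\triangle V|)
\ \le\ e^{d\varepsilon}\,\mathbb E_\varnothing\sum_{V}\phi(|O\triangle V|)
\ =\ e^{d\varepsilon}.
\]
The first inequality is Jensen's inequality together with (2). The second is (1), applied to each term. For the last equality, fix \(O\). As \(V\) varies, \(O\triangle V\) runs once through all subsets of \([m]\), so the inner sum is \(\sum_k\binom mk\beta^k(1-\beta)^{m-k}=1\).

Thus \(d\varepsilon\ge c_\beta m\). Since \(d\le nw+2\), we obtain \(nw\ge c_\beta m/\varepsilon-2\), which is at least \(c_\beta m/(2\varepsilon)\) when \(\varepsilon\le c_\beta m/4\). ∎

### A.2 Proof of Proposition 2

The mechanism is a variant of the hypercube randomizers used in local privacy [1]. Put \(k:=\lfloor\beta m\rfloor-1\ge0\) and draw \(Z\subseteq[m]\) independently of the data. With probability \(1/m\), take \(Z\) uniform among all subsets. Otherwise, take it uniform among subsets of size \(k\). Output
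\[
O:=\{j:f_j(R)\ge\theta\}\,\triangle\,Z.
\]

**Accuracy.** Decision \(j\) is wrong exactly when \(j\in Z\), which has probability at most \((k+1)/m\le\beta\).

**Privacy.** On every dataset, every output has probability between \(1/(m2^m)\) and \(1/\binom mk\). The mechanism is therefore \(\varepsilon\)-DP with \(\varepsilon=\log\bigl(m2^m/\binom mk\bigr)\). Since \(k=\beta m+O(1)\), Stirling's formula \(\log N!=N\log N-N+O(\log N)\) gives \(\varepsilon=c_\beta m+O(\log m)\). ∎

### A.3 Proof of Theorem 3

The map \(g:[0,1]\to[0,1]\) is increasing and satisfies \(g(p)\ge p\), so \((\pi_k)\) is nondecreasing. Let \(p(R)\) be the emission probability. The emission bit is \(\varepsilon\)-DP exactly when, for every ordered adjacent pair \((R,R')\), both \(p(R')\le e^\varepsilon p(R)\) and \(1-p(R)\le e^\varepsilon(1-p(R'))\) hold. Together these say
\[
p(R')\le g(p(R)).
\tag{3}
\]

**Upper bound.** Replacing \(D(R)\) supporting records of \(R\) by non-supporting ones gives a dataset with support below \(\theta\), on which \(p\le\beta\). Undoing the replacements one at a time and applying (3) gives \(p(R)\le\pi_{D(R)}\).

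**Tightness.** The choice \(p(R)=\pi_{D(R)}\) is \(\beta\)-honest, because \(D(R)=0\) below the threshold. For adjacent datasets, \(D(R')\le D(R)+1\), so \(\pi_{D(R')}\le\pi_{D(R)+1}=g(\pi_{D(R)})\). This is (3). ∎
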